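# The Price of Hidden Inputs in Robust Bayesian Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

In robust Bayesian Optimization (BO), a chosen design is randomly perturbed before it is evaluated, and the perturbed input is often not observed. We determine what this costs in the worst case over known families of input distributions, under Gaussian measurement noise. For every kernel on $[0,1]^d$ that is Hölder continuous and has rank at least two, we characterize the minimax regret after $n$ evaluations up to a factor $O(\log^2 n)$. If the perturbed input is observed, arbitrary input uncertainty costs at most this factor. If it is hidden, a new rate appears. For the Matérn-$\nu$ kernel the regret exponent becomes $\frac12+\max\{\frac{d}{4\nu+2d},\frac{d}{2\nu+3d}\}$, which exceeds the classical exponent exactly when $\nu>d/2$. For Lipschitz objectives the loss is far larger. Average regret $\varepsilon$ takes $\tilde O(\varepsilon^{-(d+2)})$ evaluations with observed inputs, while with hidden inputs the exponent is at least $\lfloor d/4\rfloor^{\lfloor d/4\rfloor}$ for $d\ge 8$. Our kernel upper bounds are statistical and do not give an efficient algorithm.

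## 1 Introduction

BO is a standard tool for optimizing expensive black-box functions. In many applications the experimenter selects a design $x$, but the function is evaluated at a random input $z\sim P_x$. A controller, for example, reacts to a disturbance that nobody records, and only the quality of the result is measured. The aim is then to maximize $\mathbb E_{P_x}[f]$. Yang, Lyu, Lyu and Chen [1] study this problem with two distinguishing requirements: the distributions $P_x$ are arbitrary, and $z$ is not observed.

Existing guarantees do not say what these requirements cost. Oliveira et al. [2] and Yang et al. [1] prove regret bounds of order $\hat\gamma_n\sqrt n$, where $\hat\gamma_n$ is the information gain of a kernel on distributions. In [1], $\hat\gamma_n$ is bounded only when all $P_x$ are translates of one distribution. With exact inputs, the minimax regret is $\sqrt{n\gamma_n}$ up to logarithms, where $\gamma_n$ is the usual information gain [3, 4]. Ma and Scarlett [5] recently extended the lower bound to general kernels. This leaves open whether the larger form $\gamma_n\sqrt n$ is an artifact of the analysis or a real feature of uncertain inputs.

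Related separations are known in finite problems. Bandit feedback is harder than semi-bandit feedback in combinatorial optimization [6, 7], and the benefit of seeing a sampled outcome is studied under the name of mediator feedback [8]. These results do not determine the answer for a nonparametric class, where all scales of $f$ contribute to one observation and can cancel.

In this work, we obtain the worst-case minimax regret, up to logarithms, for every Hölder continuous kernel on the cube of rank at least two. One formula, expressed through the Nyström approximation errors of the kernel, covers exact, observed and hidden inputs (Theorems 1 and 2). The upper bound comes from an analysis of Thompson sampling that pairs each sampling size with its own Nyström rank (Sec. 3). We then show that the Hilbert space structure is essential. For Lipschitz objectives, hiding the input turns the exponential curse of dimensionality into at least a doubly exponential one (Theorem 3). Sec. 5 evaluates the rates for common kernels.

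## 2 Problem Formulation

In this section, we define the feedback models and then recall the kernel setting.

### 2.1 Optimization with Input Uncertainty

Let $\mathcal Z=[0,1]^d$. The learner knows a finite set $\mathcal X$ of designs and a Borel probability distribution $P_x$ on $\mathcal Z$ for each $x\in\mathcal X$. The objective $f$ is an unknown member of a known class $\mathcal F$. In round $t$, a possibly randomized policy $\pi$ selects $x_t$ and receives
$$y_t=f(z_t)+\zeta_t,\qquad z_t\sim P_{x_t},\qquad \zeta_t\sim\mathcal N(0,1),$$
with fresh independent randomness. Inputs are *hidden* if the learner sees only $y_t$, and *observed* if it also sees $z_t$. Writing $P_xf=\mathbb E_{P_x}[f]$, the regret is
$$R_n(\pi,f)=\mathbb E\sum_{t=1}^n\Big(\max_{x}P_xf-P_{x_t}f\Big).$$

We study $\sup_{(P_x)}\inf_\pi\sup_{f\in\mathcal F}R_n(\pi,f)$, so the worst family may depend on $n$. There are three versions:

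- $R_n^{\rm hid}(\mathcal F,M)$: hidden inputs and at most $n^M$ designs, where $M\in\{1,2,\dots,\infty\}$.
- $R_n^{\rm obs}(\mathcal F)$: observed inputs and any finite number of designs.
- $R_n^{\rm ex}(\mathcal F)$: every $P_x$ is a point mass. This is classical BO.

Finiteness of $\mathcal X$ loses nothing for our classes. By compactness, any family has a finite subfamily whose best value is within $1/n$ of the supremum for every $f\in\mathcal F$.

### 2.2 Bayesian Optimization

Let $k$ be a continuous positive semidefinite kernel on $\mathcal Z$ with $k(z,z)\le1$. Write $\mathcal H_k$ for its reproducing kernel Hilbert space (RKHS), $\phi(z)=k(z,\cdot)$ for the feature map, and $\mathcal F_k$ for the unit ball. The mean embedding $\psi(P)=\mathbb E_P[\phi(z)]$ satisfies $Pf=\langle f,\psi(P)\rangle$. For a subspace $E$, let $\Pi_E$ be the orthogonal projection onto $E$, and put $\Pi_E^\perp=I-\Pi_E$.

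We measure the complexity of $k$ by the widths
$$w_D=\inf_{z_1,\dots,z_{D-1}}\ \sup_{z}\ \operatorname{dist}\big(\phi(z),\operatorname{span}\{\phi(z_1),\dots,\phi(z_{D-1})\}\big).$$
Thus $w_D$ is the best uniform error of a Nyström approximation with $D-1$ landmarks. Equivalently, it is the smallest worst-case posterior standard deviation of the Gaussian process after $D-1$ noiseless measurements.

## 3 Proposed Method

We reduce the problem to a finite game, and bound the value of that game through Thompson sampling.

### 3.1 Modeling the Uncertain Inputs

Choose a smallest set $\bar{\mathcal Z}\subset\mathcal Z$ that admits a measurable rounding $z\mapsto\bar z\in\bar{\mathcal Z}$ with $\|\phi(z)-\phi(\bar z)\|\le n^{-2}$. Put
$$\Lambda=\max\{\log n,\log|\bar{\mathcal Z}|\},\qquad B=1+2\sqrt{\log n}.$$
The learner clips $y_t$ to $[-B,B]$ and draws a sign $b_t\in\{\pm1\}$ whose mean is the clipped value divided by $B$.

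Up to a negligible error, this produces the following *finite model*. Each $P_x$ is replaced by its rounding to $\bar{\mathcal Z}$, and the measurement is a sign with conditional mean $f(z_t)/B$. Our policy is a minimax strategy for this model.

By minimax duality, used as in [12], it suffices to find a good policy for each prior on $f$. We take Thompson sampling, which draws $x_t$ from the posterior law of the optimal design $x^*$.

### 3.2 Combining Sampling with Nyström Approximation

Yang et al. [1] use samples from $P_x$ and a Nyström approximation to speed up inference. We use the same two devices to measure how much must be learned.

Consider samples $Z_1,Z_2,\dots$ from the unknown optimal distribution $P_{x^*}$. They appear only in the analysis. The first $m$ samples have entropy at most $m\Lambda$. Outside a good Nyström space of dimension less than $D$, they determine $\psi(P_{x^*})$ up to an error of about $w_D/\sqrt m$.

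We will show that doubling the number of samples to $m$ accounts for regret at most
$$\sqrt{nmD}+\frac{n\,w_D}{\sqrt m},$$
up to logarithms, and that $D$ can be chosen separately for each $m$. This suggests the quantity
$$\Phi_n(M)=\max_{\substack{1\le m\le M\\ 2m\le D\le n}}\ \min\Big\{\sqrt{nmD},\ \frac{n\,w_D}{\sqrt m}\Big\},\tag{1}$$
where $m$ and $D$ are integers.

The argument builds on the information ratio of Russo and Van Roy [9], and on its quantized and chained versions [10, 11]. Approximation by sampling is due to Maurey [13], and is a standard tool for bounding the entropy of convex hulls [14]. The additional step here is a martingale decomposition of the regret in which every increment has its own dimension.

## 4 Theoretical Analysis

**Assumption 1.** The kernel satisfies $k(z,z)\le1$ and $\dim\mathcal H_k\ge2$. For some $L,\alpha>0$, we have $\|\phi(z)-\phi(z')\|\le L\|z-z'\|^\alpha$ on $\mathcal Z$.

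**Remark.** Matérn, squared exponential and rational quadratic kernels satisfy this assumption. It gives $\Lambda=O(\log n)$ and $w_2>0$. We need neither stationarity nor any condition on eigenfunctions.

Our main result characterizes the regret with hidden inputs.

**Theorem 1 (Hidden inputs).** *Under Assumption 1, there is a constant $C_k$ such that, for all $n\ge4$ and $M\in\{1,2,\dots,\infty\}$,*
$$\tfrac1{64}\,\Phi_n(M)\ \le\ R_n^{\rm hid}(\mathcal F_k,M)\ \le\ C_k(\log n)^2\,\Phi_n(M).$$
*With no restriction on the number of designs, up to absolute constants,*
$$\Phi_n(\infty)\asymp\max_{2\le D\le n}\min\Big\{D\sqrt n,\ \ n^{3/4}(Dw_D^2)^{1/4},\ \ n\,w_D\Big\}.\tag{2}$$

The proof is in Appendices B.2 and B.3. The hard instance has a simple interpretation. One of $m$ contexts occurs at random, a design assigns a setting to each context, and only the outcome is recorded.

Observing the input removes the dependence on $M$.

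**Theorem 2 (Observed inputs).** *Under Assumption 1, for all $n\ge4$,*
$$\tfrac1{64}\,\Phi_n(1)\le R_n^{\rm ex}(\mathcal F_k)\le R_n^{\rm obs}(\mathcal F_k)\le C_k(\log n)\,\Phi_n(1).$$

The proof is in Appendix B.4. The rate for exact inputs is known in terms of $\gamma_n$ [5]. Theorem 2 shows that it survives arbitrary input uncertainty.

By (1), $\Phi_n(M)\le\sqrt M\,\Phi_n(1)$. In an RKHS, a polynomial price for hiding the input therefore requires a very rich family of distributions. It cannot occur if $x\mapsto\psi(P_x)$ is a fixed Lipschitz map on a bounded subset of a Euclidean space.

Outside the RKHS setting, even $O(n)$ designs can be extremely hard. Let $\mathrm{Lip}_d$ be the class of functions $[0,1]^d\to[-1,1]$ that are 1-Lipschitz for the Euclidean norm.

**Theorem 3 (Lipschitz objectives).** *For every $d$, $R_n^{\rm obs}(\mathrm{Lip}_d)=O\big(n^{1-1/(d+2)}\sqrt{\log n}\big)$. In contrast, let $d\ge8$ and $r=\lfloor d/4\rfloor$. For all $n\ge n_0(d)$, there is a family of $O_d(n)$ input distributions on which every policy with hidden inputs satisfies*
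$$\sup_{f\in\mathrm{Lip}_d}R_n(\pi,f)\ \ge\ \tfrac18\,n^{1-r^{-r}}.$$

The proof is in Appendix B.5. The first rate is the classical one for exact inputs [15].

The lower bound hides one good design among many, as in the lower bounds for misspecified linear models [16]. The difficulty is that no misspecification is available: every residual error must be cancelled by the Lipschitz function itself. We achieve this with polynomial fingerprints [17] over a tower of finite fields, where each spatial scale cancels the error left by the previous one. This telescoping is in the spirit of Davie's construction for the approximation problem [18]. Moment matching [19] then hides the information in the higher moments of $y_t$.

## 5 Evaluation

In this section, we evaluate the bounds analytically for two standard kernels. The calculations are in Appendix C.

**Matérn kernels:** For smoothness $\nu>0$, we have $w_D\asymp D^{-\nu/d}$ and
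$$\Phi_n(M)\asymp n^{\frac{\nu+d}{2\nu+d}}\cdot\min\Big\{M,\ n^{\frac d{2\nu+3d}}\Big\}^{\frac{(2\nu-d)_+}{4\nu+2d}}.\tag{3}$$
When $\nu\le d/2$, hidden inputs cost at most logarithmic factors in the worst case. When $\nu>d/2$ and the number of designs is unrestricted, the exponent rises to $\frac12+\frac d{2\nu+3d}$. For $\nu=5/2$ and $d=1$, it rises from $7/12$ to $5/8$. The minimax regret is sublinear for every $\nu>0$, uniformly over all families of input distributions.

**Squared exponential kernel:** Here
$$R_n^{\rm hid}(\mathcal F_k,\infty)=\Omega\big(\sqrt n\,(\log n/\log\log n)^d\big).\tag{4}$$
For this kernel $\gamma_n\asymp(\log n)^{d+1}/(\log\log n)^d$, and the minimax regret with exact inputs is $O(\sqrt{n\gamma_n})$ [5, Table 1]. The right side of (4) has order $\gamma_n\sqrt n/\log n$. So for arbitrary hidden inputs, a guarantee of the form $\gamma_n\sqrt n$ cannot be improved by more than one logarithmic factor.

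Table 1: Worst-case minimax regret up to logarithmic factors, with an unrestricted number of designs.

| Objective class | Exact or observed inputs | Hidden inputs |
|---|---|---|
| Matérn, $\nu\le d/2$ | $n^{\frac12+\frac d{4\nu+2d}}$ | $n^{\frac12+\frac d{4\nu+2d}}$ |
| Matérn, $\nu>d/2$ | $n^{\frac12+\frac d{4\nu+2d}}$ | $n^{\frac12+\frac d{2\nu+3d}}$ |
| Lipschitz, $d\ge8$, $r=\lfloor d/4\rfloor$ | $n^{1-\frac1{d+2}}$ | at least $n^{1-r^{-r}}$ |

The last row is a strict separation for all $d\ge12$. At $d=40$, the asymptotic exponent of $1/\varepsilon$ in the number of evaluations rises from $42$ to at least $10^{10}$.

## 6 Discussion and Conclusion

Under Assumption 1, we have determined the worst-case cost of the two requirements in [1] up to logarithms. Arbitrary input distributions alone cost almost nothing, and neither does hiding the input of a polynomially large family. Together they can change the regret exponent.

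Several questions remain. Our kernel policies use the input distributions exactly and solve a large finite game, so an efficient policy with the same regret would be valuable. The lower bounds use families built for the horizon, and do not describe fixed additive noise. Finally, we have no upper bound matching the second part of Theorem 3. We do not know whether Lipschitz optimization with arbitrary hidden inputs has a polynomial rate in every fixed dimension.

## References

[1] L. Yang, J. Lyu, W. Lyu, Z. Chen. Efficient robust Bayesian optimization for arbitrary uncertain inputs. arXiv:2310.20145, 2023.

[2] R. Oliveira, L. Ott, F. Ramos. Bayesian optimisation under uncertain inputs. AISTATS, 2019.

[3] M. Valko, N. Korda, R. Munos, I. Flaounas, N. Cristianini. Finite-time analysis of kernelised contextual bandits. UAI, 2013.

[4] J. Scarlett, I. Bogunovic, V. Cevher. Lower bounds on regret for noisy Gaussian process bandit optimization. COLT, 2017.

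[5] C. Ma, J. Scarlett. A general $\tilde\Omega(\sqrt{T\gamma_T})$ lower bound for kernel bandits. arXiv:2610.11082, 2026.

[6] J.-Y. Audibert, S. Bubeck, G. Lugosi. Regret in online combinatorial optimization. Math. Oper. Res., 2014.

[7] A. Cohen, T. Hazan, T. Koren. Tight bounds for bandit combinatorial optimization. COLT, 2017.

[8] K. Eldowa, N. Cesa-Bianchi, A. M. Metelli, M. Restelli. Information capacity regret bounds for bandits with mediator feedback. JMLR, 2024.

[9] D. Russo, B. Van Roy. An information-theoretic analysis of Thompson sampling. JMLR, 2016.

[10] S. Dong, B. Van Roy. An information-theoretic analysis for Thompson sampling with many actions. NeurIPS, 2018.

[11] A. Gouverneur, B. Rodríguez-Gálvez, T. J. Oechtering, M. Skoglund. Chained information-theoretic bounds and tight regret rate for linear bandit problems. arXiv:2403.03361, 2024.

[12] S. Bubeck, O. Dekel, T. Koren, Y. Peres. Bandit convex optimization: $\sqrt T$ regret in one dimension. COLT, 2015.

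[13] G. Pisier. Remarques sur un résultat non publié de B. Maurey. Séminaire d'Analyse Fonctionnelle, 1980–81.

[14] B. Carl, I. Kyrezi, A. Pajor. Metric entropy of convex hulls in Banach spaces. J. London Math. Soc., 1999.

[15] S. Bubeck, R. Munos, G. Stoltz, C. Szepesvári. X-armed bandits. JMLR, 2011.

[16] S. Du, S. Kakade, R. Wang, L. F. Yang. Is a good representation sufficient for sample efficient reinforcement learning? ICLR, 2020.

[17] J. T. Schwartz. Fast probabilistic algorithms for verification of polynomial identities. J. ACM, 1980.

[18] A. M. Davie. The approximation problem for Banach spaces. Bull. London Math. Soc., 1973.

[19] O. Lepski, A. Nemirovski, V. Spokoiny. On estimation of the $L_r$ norm of a regression function. Probab. Theory Relat. Fields, 1999.

[20] H. Wendland. *Scattered Data Approximation*. Cambridge University Press, 2005.

[21] E. Novak, H. Triebel. Function spaces in Lipschitz domains and optimal rates of convergence for sampling. Constr. Approx., 2006.

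## A Nyström Error Bounds

The first lemma exploits a small width and the second a large one.

**Lemma 1.** *Suppose $\sup_z\|\Pi_E^\perp\phi(z)\|\le w$, and let $Z_1,\dots,Z_m$ be i.i.d. from $P$. Then*
$$\mathbb E\Big\|\Pi_E^\perp\Big(\psi(P)-\frac1m\sum_{i=1}^m\phi(Z_i)\Big)\Big\|^2\le\frac{w^2}m.$$

*Proof.* The left side is the variance of an average of $m$ i.i.d. vectors of norm at most $w$. ∎

**Lemma 2.** *If $w_D>0$, there are $z_1,\dots,z_D\in\mathcal Z$ and $g_1,\dots,g_D\in\mathcal H_k$ with $g_i(z_j)=\mathbf 1[i=j]$ and $\|g_i\|\le1/w_D$.*

*Proof.* This is Auerbach's maximal volume argument. Since $w_D>0$, the features span at least $D$ dimensions. Choose $z_1,\dots,z_D$ to maximize the Gram determinant, which is then positive.

Let $v_i$ be the component of $\phi(z_i)$ orthogonal to the other $D-1$ features. The determinant equals $\|v_i\|^2$ times the Gram determinant of those features. Hence $z_i$ maximizes the distance to their span, and $\|v_i\|\ge w_D$. Take $g_i=v_i/\|v_i\|^2$. ∎

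## B Proofs of Section 4

### B.1 Reduction to Thompson Sampling

**Lemma 3.** *Let $n\ge4$, and fix a family and either feedback model. Suppose that in the finite model, Thompson sampling has Bayesian regret at most $R$ for every finitely supported prior on $\mathcal F_k$. Then some policy in the original model has regret at most $R+3$ for every $f\in\mathcal F_k$.*

*Proof.* The finite model has finitely many deterministic policies. The regret vectors $(R_n(\pi,f))_\pi$, for $f\in\mathcal F_k$, form a bounded subset of a finite-dimensional space. By hypothesis, every point of its closed convex hull has a coordinate at most $R$. The minimax theorem gives a mixture of policies with regret at most $R$ for every $f$.

Run this mixture in the original model, supplying $b_t$, and also $\bar z_t$ if inputs are observed. Since $|f|\le1$, clipping changes the conditional mean of $y_t$ by at most
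$$\mathbb E\big(|\zeta_t|-2\sqrt{\log n}\big)_+\le n^{-2}.$$
Also $|f(z_t)-f(\bar z_t)|\le n^{-2}$. The two models can therefore be coupled to disagree with probability at most $n^{-2}$ per round.

Regret lies in $[0,2n]$, so disagreement adds at most $2$. Rounding the distributions in the definition of regret adds at most $2/n$. ∎

The next inequality extends the linear bandit inequality of [9] to vectors that are only close to a subspace. Its error term does not grow with the dimension.

**Lemma 4.** *Let $\theta$ and $a$ be possibly dependent random vectors in a Hilbert space, each taking finitely many values. Let $a'$ have the law of $a$ and be independent of $\theta$. For every finite-dimensional subspace $E$,*
$$\mathbb E\langle\theta,a\rangle\le\sqrt{\dim E\cdot\mathbb E\langle\theta,a'\rangle^2}+\sqrt{\mathbb E\|\theta\|^2\cdot\mathbb E\|\Pi_E^\perp a\|^2}.$$

*Proof.* Work in the span of $E$ and all values of $\theta$ and $a$. Use coordinates that diagonalize $\mathbb E[a\otimes a]$, with eigenvalues $\lambda_1\ge\lambda_2\ge\cdots$. Then
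$$\mathbb E\langle\theta,a\rangle\le\sum_i\sqrt{\lambda_i\,\mathbb E\theta_i^2},\qquad \sum_i\lambda_i\,\mathbb E\theta_i^2=\mathbb E\langle\theta,a'\rangle^2.$$
By Cauchy–Schwarz, the indices $i\le\dim E$ contribute at most the first term of the claim. The other indices contribute at most $(\mathbb E\|\theta\|^2\sum_{i>\dim E}\lambda_i)^{1/2}$. The variational characterization of eigenvalues gives $\sum_{i>\dim E}\lambda_i\le\mathbb E\|\Pi_E^\perp a\|^2$. ∎

### B.2 Proofs for Theorem 1: Upper Bound

Put
$$\Phi=\Phi_n(M)+\sqrt{2n},\qquad\Gamma=\Phi^2/n\ge2,\qquad\eta=\Phi/n.$$
Taking $m=1$ and $D=2$ in (1) gives $\Phi_n(M)\ge w_2\sqrt n$, so $\Phi=O_k(\Phi_n(M))$. If $\Phi\ge n$, the trivial regret bound $2n$ suffices. We therefore assume $\Gamma<n$.

**Step 1: a subspace for each sampling size.** Let $m\le\min\{M,\sqrt{\Gamma/2}\}$ be a positive integer, and put $D=\lfloor\Gamma/m\rfloor+1$. Then $2m\le D\le n$ and $\sqrt{nmD}>\Phi$. By (1), $nw_D/\sqrt m\le\Phi_n(M)<\Phi$. Hence there is a subspace $E_m$ with
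$$\dim E_m\le\Gamma/m,\qquad\sup_z\|\Pi_{E_m}^\perp\phi(z)\|\le\eta\sqrt m.\tag{5}$$

Let $m_j=2^{j-1}$ for $1\le j\le J$, where $m_J$ is the largest power of two in this range. Then $J\le\log_2n$. Set $m_{J+1}=m_J$.

**Step 2: auxiliary variables.** Work in the finite model with a finitely supported prior. Let $x^*$ be the optimal design under a fixed tie-breaking rule, and put $\psi^*=\psi(P_{x^*})$. Given $f$, draw $Z_1,Z_2,\dots$ i.i.d. from $P_{x^*}$, independently of the interaction.

Let $U_0$ be constant and $U_j=(Z_1,\dots,Z_{m_j})$ for $1\le j\le J$. Let $U_{J+1}=(U_J,W)$, where $W$ is defined as follows.

- If $M<2m_J$, take $W=x^*$. Its entropy is at most $M\log n\le2m_J\Lambda$.
- Otherwise $2m_J>\sqrt{\Gamma/2}$, so $\dim E_{m_J}<8m_J$. Fix an $\eta$-net of the unit ball of $E_{m_J}$ with at most $(1+2/\eta)^{8m_J}\le n^{8m_J}$ points. Take $W$ to be the net point nearest to $\Pi_{E_{m_J}}\psi^*$.

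In both cases, the Shannon entropies satisfy
$$\dim E_{m_j}\cdot H(U_j)\le9\Gamma\Lambda\qquad(1\le j\le J+1).\tag{6}$$

**Step 3: decomposing the regret.** Let $\mathbb E_t$ denote expectation given the history before round $t$. For $0\le j\le J+1$, define
$$\theta_j=\mathbb E_t[f\mid U_j],\qquad a_j=\mathbb E_t[\psi^*\mid U_j].$$
These are martingales in $j$. Write $\Delta\theta_j=\theta_j-\theta_{j-1}$ and $\Delta a_j=a_j-a_{j-1}$.

Given the history, $x_t$ has the law of $x^*$ and is independent of $(f,U_{J+1})$. The conditional regret of round $t$ is thus $r_t=\mathbb E_t\langle f,\psi^*\rangle-\langle\theta_0,a_0\rangle$. Orthogonality of martingale increments gives
$$r_t=\sum_{j=1}^{J+1}\mathbb E_t\langle\Delta\theta_j,\Delta a_j\rangle+\mathbb E_t\langle f-\theta_{J+1},\psi^*-a_{J+1}\rangle.\tag{7}$$

We claim that, for $1\le j\le J+1$,
$$\mathbb E_t\|\Pi_{E_{m_j}}^\perp\Delta a_j\|^2\le\mathbb E_t\|\Pi_{E_{m_j}}^\perp(\psi^*-a_{j-1})\|^2\le2\eta^2.\tag{8}$$
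The first inequality is Jensen's. For $j=1$, the second follows from (5), since a variance is at most a second moment.

For $j\ge2$, the $Z_i$ remain i.i.d. from $P_{x^*}$ given $f$ and the history. A conditional expectation has no larger mean squared error than the empirical mean of $m_{j-1}$ features. Lemma 1 and (5) bound that error by $\eta^2m_j/m_{j-1}\le2\eta^2$. This proves (8).

We also have $\mathbb E_t\|\psi^*-a_{J+1}\|^2\le2\eta^2$. The left side is zero if $W=x^*$. Otherwise, compare $a_{J+1}$ with the predictor $W+\Pi_{E_{m_J}}^\perp\frac1{m_J}\sum_{i\le m_J}\phi(Z_i)$, whose two orthogonal errors each have mean square at most $\eta^2$. Since $\|f\|\le1$, the last term of (7) is at most $\sqrt2\eta$.

**Step 4: bounding each increment by information.** For every fixed vector $v$, orthogonality gives
$$\mathbb E_t\langle\Delta\theta_j,v\rangle^2\le\mathbb E_t\langle\theta_j-\theta_0,v\rangle^2,\qquad\mathbb E_t\langle v,\Delta a_j\rangle^2\le\mathbb E_t\langle v,\psi^*\rangle^2.$$
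Apply these in turn, with $\Delta a_j'$ an independent copy of $\Delta a_j$, to obtain
$$\mathbb E_t\langle\Delta\theta_j,\Delta a_j'\rangle^2\le\mathbb E_t\langle\theta_j-\theta_0,\psi(P_{x_t})\rangle^2.\tag{9}$$

Let $I_{t,j}$ be the mutual information between $U_j$ and $(x_t,b_t)$ under the current posterior. Given $(U_j,x_t)$, the sign $b_t$ has mean $\langle\theta_j,\psi(P_{x_t})\rangle/B$. Given only $x_t$, it has mean $\langle\theta_0,\psi(P_{x_t})\rangle/B$. By Pinsker's inequality, signs with means $\mu$ and $\mu'$ have KL divergence at least $(\mu-\mu')^2/2$. So the right side of (9) is at most $2B^2I_{t,j}$.

Lemma 4, (8) and $\mathbb E_t\|\Delta\theta_j\|^2\le1$ now yield
$$r_t\le B\sum_{j=1}^{J+1}\sqrt{2\dim E_{m_j}\cdot I_{t,j}}+\sqrt2(J+2)\eta.$$
The chain rule gives $\sum_t\mathbb E I_{t,j}\le H(U_j)$. By Cauchy–Schwarz and (6),
$$\mathbb E\sum_{t=1}^nr_t\le(J+1)B\sqrt{18\Lambda}\;\Phi+\sqrt2(J+2)\Phi=O_k\big((\log n)^2\,\Phi\big).$$
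Lemma 3 completes the proof. ∎

### B.3 Proofs for Theorem 1: Lower Bound and Formula (2)

We embed a product bandit problem, of the type used in [6, 7], into the given RKHS. Fix $m$ and $D$ admissible in (1) with $w_D>0$, and set
$$q=2\Big\lfloor\frac D{2m}\Big\rfloor,\qquad\epsilon=\frac18\min\Big\{\sqrt{\frac{mD}n},\ \frac{w_D}{\sqrt m}\Big\}\le\frac18.$$
Then $q\ge2$ and $D/2\le mq\le D$.

**The instance.** Label $mq$ of the points and functions from Lemma 2 as $z_{i,a}$ and $g_{i,a}$, with $i\in[m]$ and $a\in[q]$. Split $[q]$ into pairs $\{a,\bar a\}$. For $x,u\in[q]^m$, define
$$P_x=\frac1m\sum_{i=1}^m\delta_{z_{i,x_i}},\qquad f_u=\epsilon\sum_{i=1}^m\big(g_{i,u_i}-g_{i,\bar u_i}\big).$$
There are $q^m\le n^M$ designs, and the best value under $f_u$ is $P_uf_u=\epsilon$.

Draw $u$ uniformly. The summands of $f_u$ are then independent and centered, so $\mathbb E\|f_u\|^2\le4m\epsilon^2/w_D^2\le1/16$. Hence
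$$\Pr(f_u\notin\mathcal F_k)\le1/16.\tag{10}$$

**Information in one measurement.** Let $\varphi_c$ be the density of $\mathcal N(c,1)$. Fix $i$, and let $f^0$ be $f_u$ with its $i$-th summand removed. Note that $f^0$ does not depend on $u_i$. At design $x$, let $p$ and $p^0$ be the densities of the measurement under $f_u$ and $f^0$.

These densities coincide unless $x_i\in\{u_i,\bar u_i\}$. In that case $p-p^0=(\varphi_{\pm\epsilon}-\varphi_0)/m$. The density $p$ is a mixture of $\varphi_{-\epsilon},\varphi_0,\varphi_\epsilon$. By convexity of $s\mapsto1/s$ and symmetry,
$$\mathrm{KL}(p^0\|p)\le\int\frac{(p^0-p)^2}p\le\frac1{m^2}\max_{c\in\{0,\pm\epsilon\}}\int\frac{(\varphi_\epsilon-\varphi_0)^2}{\varphi_c}\le\frac{2\epsilon^2}{m^2}.$$
For the last step, the integral equals $e^{\epsilon^2}-1$ for $c\in\{0,\epsilon\}$, and $e^{4\epsilon^2}-2e^{2\epsilon^2}+e^{\epsilon^2}$ for $c=-\epsilon$. Both are at most $\epsilon^2+17\epsilon^4\le2\epsilon^2$.

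**Regret.** Fix a policy, and let $T_{i,a}$ count the rounds in which the $i$-th coordinate of $x_t$ equals $a$. The chain rule and Pinsker's inequality give
$$\mathbb E_{f_u}T_{i,u_i}\le\mathbb E_{f^0}T_{i,u_i}+\frac{n\epsilon}m\sqrt{\mathbb E_{f^0}[T_{i,u_i}+T_{i,\bar u_i}]}.$$
After averaging over $u_i$, the right side is at most
$$\frac nq+\frac{n\epsilon}m\sqrt{\frac{2n}q}\le\frac n2+n\sqrt{\frac D{32mq}}\le\frac{3n}4.$$

The regret under $f_u$ is at least $\frac\epsilon m\sum_i(n-\mathbb E_{f_u}T_{i,u_i})$, so its average over $u$ is at least $\epsilon n/4$. It never exceeds $2\epsilon n$. By (10), the functions outside $\mathcal F_k$ contribute at most $\epsilon n/8$ to this average. Some $f_u\in\mathcal F_k$ therefore has regret at least $\epsilon n/8$. Maximizing over $m$ and $D$ gives $\Phi_n(M)/64$.

**Formula (2).** Fix $D$. The minimum in (1) is at most $D\sqrt n$ and at most $nw_D$. It is also at most the geometric mean of its two entries, which is $n^{3/4}(Dw_D^2)^{1/4}$.

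Conversely, let $m$ be the integer in $[1,D/2]$ nearest to $m^*=w_D\sqrt{n/D}$. Up to absolute constants, this choice attains $nw_D$ if $m^*<1$, attains $D\sqrt n$ if $m^*>D/2$, and attains the geometric mean otherwise. ∎

### B.4 Proofs for Theorem 2

For $m=1$, the distributions in Appendix B.3 are point masses. This proves the first inequality. The second holds by definition.

For the third, use the notation of Appendix B.2 with $M=1$ in the definition of $\Phi$, again assuming $\Phi<n$. The subspace $E_1$ in (5) does not depend on the family. The history now includes the inputs. Since $\phi(Z_1)$ has conditional mean $\psi^*$ given $f$ and the history,
$$r_t=\mathbb E_t\langle f-\theta_0,\phi(Z_1)\rangle=\mathbb E_t\langle\theta_1-\theta_0,\phi(Z_1)\rangle.$$

Given the history, the observed input $z_t$ has the law of $Z_1$, and $(x_t,z_t)$ is independent of $(f,Z_1)$. Let $I_t$ be the posterior mutual information between $Z_1$ and $(x_t,z_t,b_t)$. As in Step 4,
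$$\mathbb E_t\langle\theta_1-\theta_0,\phi(z_t)\rangle^2\le2B^2I_t.$$
Lemma 4 with $E=E_1$ gives $r_t\le B\sqrt{2\Gamma I_t}+\eta$. Since $\sum_t\mathbb EI_t\le H(Z_1)\le\Lambda$, the Bayesian regret is at most $(B\sqrt{2\Lambda}+1)\Phi$, whatever the number of designs. Apply Lemma 3. ∎

### B.5 Proofs for Theorem 3

**Observed inputs.** We use the standard optimistic policy. Partition $\mathcal Z$ into $K=\lceil n^{1/(d+2)}\rceil^d$ equal cubes, and let $\rho$ be their diameter. Let $N_t(z)$ count the earlier inputs in the cube containing $z$, and let $\hat f_t(z)$ be the mean of their measurements, or zero if there are none. Put
$$\beta_t(z)=2\sqrt{\frac{\log(nK)}{\max\{N_t(z),1\}}}+\rho,\qquad x_t\in\arg\max_xP_x(\hat f_t+\beta_t).$$

The successive noises in each cube are i.i.d. standard Gaussian. By a union bound, $|\hat f_t-f|\le\beta_t$ everywhere and for all $t\le n$, with probability at least $1-2/n$. On that event, the regret of round $t$ is at most $2P_{x_t}\beta_t$. Therefore
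$$R_n\le4+2\,\mathbb E\sum_t\beta_t(z_t)=O\Big((\sqrt{nK}+K)\sqrt{\log(nK)}+n\rho\Big),$$
which is the stated rate.

**Hidden inputs.** Below, $C$ denotes constants depending only on $d$. Put $\kappa=r^r$, and let $q$ be the least power of two with $q^\kappa\ge4n$. The design set $\mathcal X$ consists of the polynomials over $\mathbb F_q$ in $r$ variables with degree less than $r$ in each variable. Thus $4n\le|\mathcal X|=q^\kappa\le2^{\kappa+2}n$.

Let $Q_j=q^{2^j}$, and fix nested fields $\mathbb F_{Q_0}\subset\mathbb F_{Q_1}\subset\cdots$. A *level* $\ell$ is either $0$ or a pair $(j,i)$ with $j\ge0$ and $1\le i\le r$.

**Lemma 5.** *For each level $\ell$ there are a finite set $S_\ell$, distributions $\mu_{\ell,x}$ on $S_\ell$, and functions $g_{\ell,u}:S_\ell\to[-A_\ell,A_\ell]$, such that*
$$\sum_\ell\mathbb E_{\mu_{\ell,x}}[g_{\ell,u}]=\mathbf 1[u=x]\qquad\text{for all }u,x\in\mathcal X.$$
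*Here $|S_0|=q^{r+1}$ and $A_0=1$, while $|S_{(j,i)}|\le Q_j^{4r-2}$ and $A_{(j,i)}=r/Q_j$.*

*Proof.* For $0\le i\le r$, let $p_{j,i}$ be the probability that $u(\xi)=x(\xi)$, where the coordinates of $\xi$ are independent, the first $i$ are uniform in $\mathbb F_{Q_{j+1}}$, and the rest are uniform in $\mathbb F_{Q_j}$. Then $p_{j,r}=p_{j+1,0}$.

If $u=x$, all these probabilities equal $1$. Otherwise the Schwartz–Zippel lemma gives $p_{j,0}\le r^2/Q_j\to0$. In both cases,
$$\mathbf 1[u=x]=p_{0,0}+\sum_{j\ge0}\sum_{i=1}^r(p_{j,i}-p_{j,i-1}).$$

At level $0$, let $\mu_{0,x}$ be the law of $(\xi,x(\xi))$ for uniform $\xi\in\mathbb F_q^r$, and put $g_{0,u}(\xi,v)=\mathbf 1[u(\xi)=v]$. Its expectation is $p_{0,0}$.

At level $(j,i)$, draw the coordinates $\xi_{-i}$ as in the definition of $p_{j,i}$. Let $\mu_{(j,i),x}$ be the law of the pair consisting of $\xi_{-i}$ and the univariate polynomial $x(\xi_{-i},\cdot)$. This pair is described by $2r-1$ elements of $\mathbb F_{Q_{j+1}}$, which gives the bound on $|S_{(j,i)}|$. For a univariate polynomial $v$ of degree less than $r$, put
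$$g_{(j,i),u}(\xi_{-i},v)=\Pr_{a\in\mathbb F_{Q_{j+1}}}[u(\xi_{-i},a)=v(a)]-\Pr_{a\in\mathbb F_{Q_j}}[u(\xi_{-i},a)=v(a)].$$
Its expectation is $p_{j,i}-p_{j,i-1}$.

If the two univariate polynomials coincide, both probabilities equal $1$ and the difference is zero. Otherwise they agree at fewer than $r$ points, so both probabilities lie in $[0,r/Q_j]$. ∎

**Lemma 6.** *There are $a_0>0$ and a map $\Theta:[-a_0,a_0]\to[-1,1]^\kappa$, depending only on $\kappa$, such that $\frac1\kappa\sum_s\Theta_s(a)=a$, and $\sum_s\Theta_s(a)^p$ does not depend on $a$ for $2\le p\le\kappa$.*

*Proof.* Choose a point of $(-1,1)^\kappa$ with distinct coordinates that sum to zero. At this point, the Jacobian of the first $\kappa$ power sums is a Vandermonde matrix with rescaled rows, and so is invertible. Apply the inverse function theorem, varying only the first power sum. ∎

**Step 1: the input distributions.** Give the levels weights $\omega_0=1/2$ and $\omega_{(j,i)}=2^{-j-2}/r$, which sum to one. Along the diagonal of $\mathcal Z$, place cubes of side $\omega_\ell$ with disjoint interiors.

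Subdivide cube $\ell$ into $\lceil(\kappa|S_\ell|)^{1/d}\rceil^d$ equal cells. Assign a distinct cell center $z_{\ell,\sigma,s}$ to each $(\sigma,s)\in S_\ell\times[\kappa]$. The open balls about these centers, with radii
$$\rho_\ell=\frac{\omega_\ell}{4(\kappa|S_\ell|)^{1/d}},$$
are pairwise disjoint.

To sample from $P_x$, draw $\ell$ with probability $\omega_\ell$, then $\sigma\sim\mu_{\ell,x}$, then $s$ uniformly from $[\kappa]$, and return $z_{\ell,\sigma,s}$.

**Step 2: the objectives.** Put $\epsilon=1/q$ and $h_\ell=\epsilon A_\ell/(a_0\omega_\ell)$, and define
$$f_u(z)=\sum_{\ell,\sigma,s}h_\ell\,\Theta_s\!\Big(\frac{a_0\,g_{\ell,u}(\sigma)}{A_\ell}\Big)\Big(1-\frac{\|z-z_{\ell,\sigma,s}\|}{\rho_\ell}\Big)_+.$$
Define a reference function $f_\circ$ in the same way, with every $g_{\ell,u}$ replaced by zero.

Using $d\ge4r$ and $Q_j\ge2^{2^j}$, we have
$$\frac{h_0}{\rho_0}\le Cq^{-1+(r+1)/d}\le Cq^{-1/2},\qquad\frac{h_{(j,i)}}{\rho_{(j,i)}}\le\frac Cq\,4^jQ_j^{-1/(2r)}\le\frac Cq,\qquad\sup_\ell h_\ell\le C\epsilon.$$
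For large $n$, every summand is therefore a cone of slope at most one. Their supports have disjoint interiors, so $f_u,f_\circ\in\mathrm{Lip}_d$.

**Step 3: wrong designs reveal almost nothing.** Lemmas 5 and 6 give
$$P_xf_u=\epsilon\,\mathbf 1[u=x],\qquad P_xf_\circ=0,\qquad P_x(f_u^p)=P_x(f_\circ^p)\quad(2\le p\le\kappa).$$
So for $x\ne u$, the first $\kappa$ moments of $f_u(z)$ and $f_\circ(z)$ agree under $P_x$.

Taylor's theorem with integral remainder gives
$$\Big\|\varphi_c-\sum_{p=0}^\kappa\frac{(-c)^p}{p!}\varphi_0^{(p)}\Big\|_{L^1}\le\frac{|c|^{\kappa+1}}{(\kappa+1)!}\,\|\varphi_0^{(\kappa+1)}\|_{L^1}.$$
Average this with $c=f_u(z)$ and with $c=f_\circ(z)$. The polynomial parts coincide, and $|c|\le C\epsilon$. Hence, at every design $x\ne u$, the two measurement laws are within total variation $C\epsilon^{\kappa+1}$.

**Step 4: regret.** Fix a policy. It plays at most $n\le|\mathcal X|/4$ distinct designs. Under $f_\circ$, some design $u$ is therefore played at all with probability at most $1/4$.

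Couple the runs under $f_u$ and $f_\circ$ until $u$ is first played. By Step 3, the coupling fails with probability at most $Cn\epsilon^{\kappa+1}\le C/q$, which is at most $1/4$ for large $n$. So under $f_u$, the design $u$ is never played with probability at least $1/2$.

Each round then costs $\epsilon$. Since $q\le2(4n)^{1/\kappa}\le4n^{1/\kappa}$,
$$R_n(\pi,f_u)\ge\frac n{2q}\ge\frac18\,n^{1-1/\kappa}.\qquad∎$$

## C Evaluation Details

Both calculations use the identity
$$\operatorname{dist}\big(\phi(z),\operatorname{span}_i\phi(z_i)\big)=\sup\{f(z):\|f\|\le1,\ f(z_i)=0\text{ for all }i\}.\tag{11}$$

### C.1 Matérn Kernels

The RKHS is the Sobolev space $H^s([0,1]^d)$ with $s=\nu+d/2$, with an equivalent norm [20]. For $s>d/2$, the optimal uniform error of recovering its unit ball from $D$ function values has order $D^{-s/d+1/2}$ [21]. By (11), $w_D$ is this optimal error for $D-1$ values. Thus $w_D\asymp D^{-\nu/d}$.

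For fixed $m$, the two entries in (1) balance at $D\asymp(n/m^2)^{d/(2\nu+d)}$. Their common value has order
$$n^{\frac{\nu+d}{2\nu+d}}\;m^{\frac{2\nu-d}{4\nu+2d}}.$$
The constraint $D\ge2m$ permits this choice for $m$ up to order $n^{d/(2\nu+3d)}$. For larger $m$, the value is at most $nw_{2m}/\sqrt m$, which decreases in $m$ and has the same order as the balanced value at the threshold. Maximizing over $m\le M$ proves (3).

### C.2 Squared Exponential Kernel

Let $k(z,z')=\exp(-\|z-z'\|^2/(2l^2))$. The functions $e^{-\|z\|^2/(2l^2)}(z/l)^\beta/\sqrt{\beta!}$, indexed by multi-indices $\beta$, have RKHS norm at most one.

Fix an integer $p\ge2$ and any $p^d-1$ landmarks. By dimension counting, some nonzero polynomial of degree less than $p$ in each variable vanishes on all of them. Normalize its maximum absolute value on $\mathcal Z$ to one. Lagrange interpolation on an equispaced product grid shows that its coefficients are at most $C^p$ in absolute value, where constants now depend on $d$ and $l$.

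Multiply this polynomial by $e^{-\|z\|^2/(2l^2)}$. The product vanishes on the landmarks, has RKHS norm at most $p^{Cp}$, and has maximum absolute value at least $e^{-d/(2l^2)}$. By (11), $w_{p^d}\ge p^{-C'p}$.

Take $p=\lfloor c\log n/\log\log n\rfloor$ and $D=p^d$, with $c$ small enough that $w_D\ge n^{-1/4}$. With $m=\lfloor D/2\rfloor$, the minimum in (1) equals $\sqrt{nmD}\asymp D\sqrt n$ for large $n$. Theorem 1 now gives (4).
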